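# The ridge causal response of large linear networks from a single integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal links in a stochastic network can be inferred from its linear response, which has to be estimated from data. Chibbaro et al. used random matrix theory to derive asymptotic formulas for the ridge estimate of this response. We give a short proof of these formulas, with the corrections that they need. The setting is a stable linear network of $d$ nodes with Gaussian noise, observed through $N$ independent stationary samples. We require only that $d/N$ and one scalar parameter stay bounded, as they do at fixed penalty in the proportional limit. The proof rests on one Gaussian integration by parts and a sign argument. It uses no concentration inequality, leave-one-out expansion, stability analysis or differentiation of a limit. It gives the squared response through order $1/N$, including a term that the original formula omits and that matters only for a few pairs of nodes. For positive lag and bounded node variances, it also proves the Gaussian approximation that was previously assumed, with corrected mean and variance.

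## I. INTRODUCTION

Two variables may be correlated although acting on one leaves the other unchanged. Response theory expresses this distinction in physical terms [1, 2]. For a linear Markov process, the response matrix is the regression of the future state on the present one. When the number of nodes is comparable to the number of samples, this regression has to be regularized. One then wants to know how well it separates true links from absent ones.

Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti [3] addressed this question for the linear ridge response (LRR). Their paper has no numbered theorem. Its analytical result, in Section VI and Appendix C, consists of asymptotic formulas for the squared causal response, the overlap with the true response, and the norm of the estimate. An assumption of Gaussian fluctuations then gives the detection rates. Their derivation imports a deterministic equivalent of the sample resolvent [4, 5] and differentiates it in two parameters. The accuracy quoted for that equivalent, $\sqrt{\log N/N}$, is coarser than the $1/N$ term being computed.

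The rigorous approaches that we know proceed in several stages. An approximate equation for the resolvent comes from removing one sample [5–7] or from integrating by parts [8, 9]. A concentration estimate controls the random traces in it, and a further argument identifies the solution. The squared resolvent is usually reached by differentiation. The shortest treatment we know, by Benaych-Georges [9], proves a relation between normalized traces using Stein's formula, Gaussian concentration and an operator norm bound. Terms of order $1/N$ belong to a separate fluctuation theory, developed for traces in [10] and for quadratic forms in [11]. Dimension-free estimates are proved in [12, 13], and normal approximations for ridge estimators in [14–16]. Many of these works cover non-Gaussian data or complex spectral parameters, which we do not treat.

In this work one exact identity replaces all these stages for the Gaussian model of [3]. The identity is of Stein–Haff type [17]. Testing such an identity against the quantity to be bounded is a known device [18, 19], and Bellec and Zhang [14] compute the same derivatives for ridge regression. The step that we have not found elsewhere is to center the identity at the exact deterministic resolvent. The term that couples the equation to the unknown trace then has a favourable sign, so one line bounds both the bias and the fluctuations of that trace. A second test function gives the squared resolvent. The formulas of [3] follow with no other probabilistic input. The additional normal approximation uses Stein's textbook bound.

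Section II defines the model and reduces the problem to the resolvent. Section III states the results and compares them with [3], and Section IV concludes. The resolvent estimates are proved in Appendix A and applied in Appendix B.

## II. RIDGE RESPONSE FRAMEWORK

Consider the process
$$
x_{t+1}=Mx_t+\sigma\eta_t,\qquad C=\sigma^2\sum_{k\ge0}M^k(M^k)^\top, \tag{1}
$$
where $\sigma>0$ and the $\eta_t$ are independent standard Gaussian vectors in $\mathbb R^d$. The real matrix $M$ is arbitrary, subject to having spectral radius less than one, and $C$ is the stationary covariance. In [3], $M=(1-\epsilon)I+\epsilon A$, where $A$ is the incidence matrix of the network.

Fix a lag $t\ge0$. As in [3], the data are $N$ independent copies $(X_s,Y_s)$ of the stationary pair $(x_0,x_t)$. For an inverse penalty $\alpha>0$, put
$$
\hat G=\Big(I+\frac\alpha N\sum_sX_sX_s^\top\Big)^{-1},\qquad
\mathcal R=\frac\alpha N\sum_sY_sX_s^\top\hat G. \tag{2}
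$$
The estimated response from $i$ to $j$ is $\mathcal R_{i\to j}=e_j^\top\mathcal Re_i$. The squared causal response is $\chi_{i\to j}=\mathbb E\,\mathcal R_{i\to j}^2$, where the expectation is over all the data.

The deterministic counterpart of $\hat G$ is $G=(I+\Lambda C)^{-1}$. Writing $B=I-G$, we define $\Lambda>0$ by
$$
\frac\Lambda\alpha+\frac1N\operatorname{Tr}B=1. \tag{3}
$$
The left side increases continuously from $0$ to $\infty$ with $\Lambda$, so the root is unique. Equation (3) is the pair of equations $\Lambda=\alpha/(1+\Gamma)$ and $\Gamma=\frac\alpha N\operatorname{Tr}GC$ of [3]. We also set
$$
P=GB,\quad \hat P=\hat G(I-\hat G),\quad Q=\frac{\operatorname{Tr}B^2}N,\quad
\Delta=\frac{\operatorname{Tr}P}{N(1-Q)},\quad \omega=\frac{\operatorname{Tr}BP}{N(1-Q)}. \tag{4}
$$
Let $\kappa=1+\Gamma$ and $\delta=\kappa/N$. Since $P=B-B^2$, Eq. (3) gives
$$
\frac1\delta=N-\operatorname{Tr}B,\qquad \delta\operatorname{Tr}B=\Gamma,\qquad
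\theta:=\frac1{1+\delta\operatorname{Tr}P}=\frac1{\kappa(1-Q)}=1-\Delta. \tag{5}
$$
In particular $0\le\omega\le\Delta<1$ and $1\le(1-Q)^{-1}\le\kappa$.

Now fix a target node $j$. Define
$$
f=(M^t)^\top e_j,\qquad \hat f=\mathcal R^\top e_j,\qquad
w=\Lambda\sigma^2\sum_{k=0}^{t-1}|(M^k)^\top e_j|^2,\qquad \ell=|f|^2+w .
$$
Thus $f_i$ is the true response from $i$ to $j$, and $\hat f_i=\mathcal R_{i\to j}$. The number $\ell$ sets the scale of the errors.

Iterating (1) gives $e_j^\top Y_s=f^\top X_s+\xi_s$. The $\xi_s$ are independent $\mathcal N(0,w/\Lambda)$ variables, independent of all the $X_s$. Hence $\hat f=(I-\hat G)f+\frac\alpha N\hat G\sum_s\xi_sX_s$, and
$$
\text{given }X_1,\dots,X_N,\qquad \hat f\sim\mathcal N\big((I-\hat G)f,\ \delta w\hat P\big). \tag{6}
$$
It therefore suffices to study $\hat G$ and $\hat P$.

## III. ASYMPTOTIC ANALYSIS FOR HIGH DIMENSIONAL NETWORKS

Throughout, the constants in $O(\cdot)$ depend only on an upper bound for $\Gamma$ and $d/N$, unless stated otherwise. No bound on $\|C\|$, $\|M\|$ or $t$ is assumed.

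This covers the proportional limit of [3], in which $\alpha$ and $\rho=N/d$ are fixed and the spectral distribution $\nu$ of $C$ has a limit. Indeed, if $\nu$ converges weakly to a probability measure, the left side of (3) converges pointwise to a continuous, strictly increasing function that vanishes at zero. Then $\Lambda$ has a positive limit and $\Gamma$ is bounded. It is also enough that $\operatorname{Tr}C/d$ stay bounded, because $\Gamma\le\alpha\operatorname{Tr}C/N$.

### A. Squared response, overlap and norm

Put
$$
m=Bf,\qquad r_i=(Pf)_i^2+2m_i\big[(\omega I-B)Pf\big]_i,\qquad
V_i=\frac{P_{ii}(f^\top Pf+w)+(Pf)_i^2}{1-Q}.
$$

**Theorem.** *In the model (1)–(2), the following hold for all nodes $i,j$.*

*(a) The squared causal response is*
$$
\chi_{i\to j}=m_i^2+\frac{P_{ii}\,(f^\top Pf+w)+r_i}{N(1-Q)}+O(\ell N^{-3/2}),
\qquad\text{and}\qquad \sum_i|r_i|\le|f|^2. \tag{7}
$$

*(b) The overlap and the squared norm satisfy*
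$$
f^\top\hat f=f^\top Bf+O(\ell N^{-1/2}),\qquad
|\hat f|^2=|Bf|^2+\Delta\,(f^\top Pf+w)+O(\ell N^{-1/2}), \tag{8}
$$
*with errors measured in $L^2$. The same is true of their conditional expectations given the $X_s$.*

*(c) If $t\ge1$, the total variation distance between the law of $\mathcal R_{i\to j}$ and $\mathcal N(m_i,V_i/N)$ is*
$$
O\Big(\frac{\ell}{wP_{ii}\sqrt N}\Big). \tag{9}
$$

The formula for $\chi_{i\to j}$ in Appendix C of [3] is (7) without $r_i$. By (7), that formula has error $O(\ell/N)$ for every pair. For each target $j$, its error is $O(\ell N^{-3/2})$ for all but at most $\sqrt N$ sources $i$.

The exceptional pairs do occur. Take the empty network $M=(1-\epsilon)I$ with $0<\epsilon<1$. Then $C=cI$ and $B=\mu I$ for scalars $c$ and $\mu$, and
$$
r_j=|f|^2\mu^2(1-\mu)(1-3\mu+2\omega).
$$
If $\alpha c<1/2$, then $\mu<1/3$. So $r_j$ is positive, and it does not depend on $N$ at fixed $\rho$ and $t$. An expansion with error $o(1/N)$ for every pair must therefore include $r_i$.

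Equations (8) are the overlap and norm formulas of [3]. Here
$$
\Delta=\frac1{\rho(1-Q)}\int\frac{\Lambda x}{(1+\Lambda x)^2}\,\nu(dx),
$$
and the factor $1/\rho$ is missing from the definition printed there.

### B. Efficiency of the causal predictor

The detection rates in [3] are obtained by applying $\pi(x)=(1+e^{-\beta(x^2-h)})^{-1}$ to $\mathcal R_{i\to j}$. Averaging over the pairs with $(M^t)_{ji}\ne0$ gives the true positive rate. Averaging over the other pairs gives the false positive rate. We now restore the index $j$ in the notation.

**Corollary.** *Let $t\ge1$, let $\pi:\mathbb R\to[0,1]$ be measurable, and let $\langle\cdot\rangle$ be the average over any fixed nonempty set of pairs. With $g\sim\mathcal N(0,1)$,*
$$
\big\langle\mathbb E\,\pi(\mathcal R_{i\to j})\big\rangle
=\Big\langle\mathbb E\,\pi\Big(m_{i\to j}+g\sqrt{V_{i\to j}/N}\Big)\Big\rangle
+O\Big(\Big\langle\min\Big\{1,\frac{\ell_j}{w_jP_{ii}\sqrt N}\Big\}\Big\rangle\Big). \tag{10}
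$$
*If $C_{ii}\le c$ for all $i$, the error is $O(N^{-1/2})$ uniformly in $\pi$ and $t$, with a constant that also depends on $\alpha$, $\sigma$ and $c$.*

*Proof.* Averaging (9) gives (10). For the last claim, note that $C\succeq\sigma^2I$. Hence $C_{jj}=f^\top Cf+w/\Lambda\ge\sigma^2|f|^2$. Also $w\ge\Lambda\sigma^2$, and $G_{ii}\ge(1+\Lambda C_{ii})^{-1}$ by Jensen's inequality. Therefore
$$
\frac\ell w\le1+\frac c{\Lambda\sigma^4},\qquad
P_{ii}\ge\frac{\Lambda\sigma^2}{(1+\Lambda\sigma^2)(1+\Lambda c)},
$$
where $\Lambda=\alpha/\kappa$ is bounded above and below. ∎

The Gaussian ansatz of [3] takes the mean of $\hat f$ to be proportional to $f$. This agrees with $m=Bf$ when $C$ is a multiple of the identity, but it is false in general. For example, let the network consist of $d/2$ disjoint copies of a single link $1\to2$, with $0<\epsilon<1$. In each block $C_{12}>0$, and hence $B_{12}>0$. The absent reverse link then has
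$$
m_{2\to1}=(1-\epsilon)^tB_{12}>0,
$$
independently of $N$ at fixed $\rho$. The rate formulas must therefore be used with the mean and variance in (10).

## IV. CONCLUSIONS

For independent stationary samples of a stable linear Gaussian network, one resolvent identity yields the squared response, the overlap and the norm, provided that $\Gamma$ and $d/N$ are bounded. With Stein's bound, it also yields the expected detection rates. The argument relies on Gaussian data and on a real positive penalty, which supplies the sign. It does not cover overlapping samples from one trajectory or sparse penalties, both of which are also left aside in the asymptotic analysis of [3].

## Appendix A: The resolvent identity

Write $F=\hat G-G$ and $\tau=\operatorname{Tr}F$. The matrices $G$, $B$, $\hat G$ and $\hat P$ all lie between $0$ and $I$, and $\|F\|\le1$. For a smooth function $\phi$ of the symmetric matrix $\hat G$, let $\nabla\phi$ be the symmetric matrix defined by $d\phi=\operatorname{Tr}(\nabla\phi\,d\hat G)$.

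**Lemma.** *For every such $\phi$,*
$$
\mathbb E[F\phi]=\delta B\;\mathbb E\big[(\hat P-\tau\hat G)\phi+2\hat G\,\nabla\phi\,\hat P\big]. \tag{A1}
$$

*Proof.* Let $z_s=\sqrt{\alpha/N}\,X_s$ and $W=\sum_sz_sz_s^\top$, so that $W\hat G=I-\hat G$. Fix vectors $u,v$, and put $b=Bv$ and $\zeta_s=z_s^\top\hat Gu$. The resolvent formula $F=G(\Lambda C-W)\hat G$ gives
$$
v^\top Fu=b^\top\hat Gu-\sum_s(v^\top Gz_s)\,\zeta_s .
$$
Let $\partial_s$ denote the derivative with respect to $z_s$ in the direction $b$. Since $\operatorname{Cov}(z_s)\,Gv=\delta b$, Gaussian integration by parts gives
$$
\mathbb E[(v^\top Gz_s)\,\zeta_s\phi]=\delta\,\mathbb E[\partial_s(\zeta_s\phi)].
$$
All terms grow at most polynomially, because $\hat G$ stays in a compact set. From $\partial_s\hat G=-\hat G(bz_s^\top+z_sb^\top)\hat G$ we find
$$
\sum_s\partial_s\zeta_s=\big(N-\operatorname{Tr}(I-\hat G)\big)\,b^\top\hat Gu-b^\top\hat Pu,\qquad
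\sum_s\zeta_s\,\partial_s\phi=-2\,b^\top\hat G\,\nabla\phi\,\hat Pu .
$$
By (5), $N-\operatorname{Tr}(I-\hat G)=1/\delta+\tau$. The term $1/\delta$ cancels $b^\top\hat Gu$, and what remains is (A1). ∎

For random scalars, write $U\approx U'$ if $\|U-U'\|_{L^2}=O(N^{-1/2})$. For matrices, write $U\approx U'$ if $v^\top Uu\approx v^\top U'u$ uniformly over deterministic $u,v$ of norm at most one. This relation is preserved under multiplication by bounded deterministic matrices and by bounded random scalars. It is also preserved by $\delta\operatorname{Tr}$, because $\delta d=O(1)$.

**Proposition.** *We have $\mathbb E\tau^2\le\Gamma$, $\ \hat G\approx G$ and $\hat P\approx\theta P$.*

*Proof.* **The trace.** Put $p=\delta\operatorname{Tr}B\hat G$, so that $0\le p\le\Gamma$. Take the trace of (A1) with $\phi=\tau$ and $\nabla\phi=I$. Since $0\preceq\hat P\preceq\hat G$ and $\hat G\hat P\preceq\hat G/4$,
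$$
\mathbb E\tau^2=\mathbb E\big[\tau\,\delta\operatorname{Tr}B\hat P-p\tau^2+2\delta\operatorname{Tr}B\hat G\hat P\big]
\le\mathbb E\big[p\,(|\tau|-\tau^2+\tfrac12)\big]\le\tfrac34\Gamma .
$$

**The entries.** Let $|u|,|v|\le1$ and $S=v^\top Fu$, so that $2\nabla S=vu^\top+uv^\top$. For smooth $\psi$, Eq. (A1) with $\phi=\psi(S)$ gives
$$
\mathbb E[S\psi(S)]=\delta\,\mathbb E[J\psi(S)+T\psi'(S)], \tag{A2}
$$
where
$$
J=v^\top B(\hat P-\tau\hat G)u,\qquad
T=(v^\top B\hat Gv)(u^\top\hat Pu)+(v^\top B\hat Gu)(v^\top\hat Pu).
$$
We have $|S|\le1$, $|T|\le2$ and $\|J\|_{L^2}\le1+\sqrt\Gamma$. Taking $\psi(S)=S$ gives $\mathbb ES^2=O(1/N)$. Hence $\hat G\approx G$, and consequently $1+p\approx1+\delta\operatorname{Tr}P=1/\theta$.

**The square.** Apply the $(n,l)$ entry of (A1) to the function $\hat G_{kn}\phi$, and sum over $n$. Differentiating the factor $\hat G_{kn}$ contributes
$$
\delta\sum_n\big[B\hat G(e_ke_n^\top+e_ne_k^\top)\hat P\big]_{nl}\,\phi
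=\big[\delta\hat GB\hat P+p\hat P\big]_{kl}\,\phi .
$$
Thus the matrix $D=\hat GF-p\hat P=\hat GB-(1+p)\hat P$ satisfies
$$
\mathbb E[D\phi]=\delta\,\mathbb E\Big[\hat GB\big((2\hat P-\tau\hat G)\phi+2\hat G\,\nabla\phi\,\hat P\big)\Big]. \tag{A3}
$$
Take $\phi=v^\top Du$. Then $|\phi|\le1+\kappa$. Also $\|\nabla\phi\|\le1+3\kappa+\delta$, because $\nabla p=\delta B$ and $\|\nabla(v^\top\hat Pu)\|\le3$. Multiplying (A3) by $v^\top$ on the left and $u$ on the right gives $\mathbb E\phi^2=O(1/N)$. So $D\approx0$, and
$$
\hat P/\theta\approx(1+p)\hat P\approx\hat GB\approx P .
$$
Since $\theta\le1$, this proves $\hat P\approx\theta P$. ∎

## Appendix B: Proof of the theorem

We use only the conditional law (6), which is homogeneous in $(f,\sqrt w)$. We may therefore assume $\ell=1$. Take $v=e_i$ and $u=f$ in the definitions of $S$, $J$ and $T$, and put
$$
\hat a=\kappa w\hat P_{ii},\qquad a=\frac{wP_{ii}}{1-Q}.
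$$
By (6), with $g$ a standard Gaussian variable independent of $\hat G$,
$$
\hat f_i\overset{\text{law}}{=}m_i-S+g\sqrt{\hat a/N}. \tag{B1}
$$
Each factor in $T$ is bounded, so the Proposition and $\kappa\theta=(1-Q)^{-1}$ give
$$
\hat a\approx a,\qquad \kappa T+a\approx V_i. \tag{B2}
$$

**Part (a).** By (B1), $\chi_{i\to j}=m_i^2-2m_i\mathbb ES+\mathbb ES^2+\mathbb E\hat a/N$. Cauchy–Schwarz gives $\mathbb E|JS|=O(N^{-1/2})$. So (A2) with $\psi(S)=S$, together with (B2), yields
$$
\mathbb ES^2+\mathbb E\hat a/N=V_i/N+O(N^{-3/2}).
$$
For the mean, take $\phi=1$ in (A1). Cauchy–Schwarz gives $\mathbb E[\tau F]\approx0$, and hence
$$
N\,\mathbb EF\approx\kappa\big(\theta BP-(\mathbb E\tau)P\big).
$$
Applying $N^{-1}\operatorname{Tr}$ gives $\mathbb E\tau\approx\omega-(\mathbb E\tau)\,\delta\operatorname{Tr}P$, that is, $\mathbb E\tau\approx\theta\omega$. Therefore
$$
N\,\mathbb EF\approx\frac{(B-\omega I)P}{1-Q}.
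$$
Substituting this into $\mathbb ES=e_i^\top(\mathbb EF)f$ proves the expansion (7). Finally, $\|P\|\le1/4$ and $\|\omega I-B\|\le1$, so $\sum_i|r_i|\le(\frac1{16}+\frac12)|f|^2$.

**Part (b).** By (6), the overlap has conditional mean $f^\top(I-\hat G)f\approx f^\top Bf$ and conditional variance at most $\delta$.

Since $(I-\hat G)^2=I-\hat G-\hat P$, the conditional mean of $|\hat f|^2$ is
$$
f^\top(I-\hat G-\hat P)f+w\,\delta\operatorname{Tr}\hat P\approx f^\top(B-\theta P)f+w\Delta .
$$
By (5), $B-\theta P=B^2+\Delta P$, which gives the value in (8). The conditional variance is
$$
4\delta w\,|\hat P^{1/2}(I-\hat G)f|^2+2\delta^2w^2\operatorname{Tr}\hat P^2\le4\delta+2\delta^2d=O(1/N).
$$

**Part (c).** We use Stein's bound [20, Theorem 3.3.1], rescaled to variance $V>0$. For an integrable real random variable $Z$,
$$
d_{\rm TV}\big(Z,\mathcal N(0,V)\big)\le\sup_\varphi\big|\mathbb E[Z\varphi(Z)-V\varphi'(Z)]\big|,
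$$
where the supremum is over $C^1$ functions with $|\varphi|\le\sqrt{\pi/(2V)}$ and $|\varphi'|\le2/V$.

For $t\ge1$ we have $a>0$. The bound gives $d_{\rm TV}(\mathcal N(0,\hat a),\mathcal N(0,a))\le2|\hat a-a|/a$. Conditioning on $\hat G$, we may thus replace $\hat a$ by $a$ in (B1) at a cost $O(1/(a\sqrt N))$.

It remains to treat $Z=-\sqrt N\,S+\sqrt a\,g$. Integrate by parts in $g$, and apply (A2) to the smooth function $\psi(x)=\mathbb E\,\varphi(-\sqrt N\,x+\sqrt a\,g)$. This gives
$$
\mathbb E[Z\varphi(Z)-V_i\varphi'(Z)]
=\mathbb E\big[(\kappa T+a-V_i)\varphi'(Z)\big]-\frac\kappa{\sqrt N}\,\mathbb E[J\varphi(Z)].
$$
By (B2), the right side is $O\big(N^{-1/2}(V_i^{-1}+V_i^{-1/2})\big)$. Since $wP_{ii}\le a\le V_i=O(1)$, this proves (9). ∎
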